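# A Product Law for Noise Cancellation in Private Graph Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph homomorphic perturbations privatize the messages between federated servers and cancel at the network centroid, the average of the servers' models. The centroid is never transmitted, so lower bounds for private estimation do not apply to it. We study its best possible accuracy over all interactive protocols. Consider $P$ servers with $K$ agents each, models of dimension $M$, and a zero-concentrated privacy budget $\rho$, and let $N=PK^2\rho$. A published model has minimax mean-square error of order $M/N$. For quadratic risks with Hessians in an arbitrary set, we show that the minimax centroid error is $1/N$ times the minimax error of publishing the average Hessian, up to constants and a logarithmic change of budget. For all well-conditioned quadratics, and for risks with Lipschitz Hessians, the exact order is $(M/N)\min\{1,M^2/N\}$. If only the gradients are Lipschitz, no cancellation scheme improves on $M/N$.

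## I. Introduction

Federated learning [1] trains a model on data that stay with their owners. In the graph federated architecture of Rizk, Vlaski and Sayed [2], several servers exchange models over a graph and protect them with graph homomorphic perturbations [3]. A server adds noise to what it sends and compensates in the model it keeps, so the noise drops out of the network centroid. For noise variance $\sigma_g^2$ and step-size $\mu$, this removes a term of order $\sigma_g^2/\mu$ from the bound on the centroid's mean-square error (MSE). A term of order $\sigma_g^2$ remains.

In this scheme, privacy is required of the messages, while accuracy is measured at a point that nobody transmits. The distinction matters. If all risks are quadratic with one common Hessian, each server can keep its own minimizer and send nothing. Privacy is then perfect and the centroid is exact. We therefore ask: *at a given privacy level, how much of the noise can any protocol cancel at the centroid?*

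For quadratic risks, the answer has the form

$$
\text{centroid MSE}\;\approx\;\frac1N\times\text{MSE of publishing the average Hessian}.
$$

Theorem 1 proves this for every family of Hessians. Its main part is a reduction: the messages of any protocol with an accurate centroid can be converted into an accurate estimate of the Hessian. Theorem 2 gives the exact order for the full family. Cancellation starts to help at $N\asymp M^2$, after which the error is $M^3/N^2$, and additional smoothness does not lower it. Any substantial gain also needs more than $M^2$ bits across every balanced cut of the graph. Finally, Theorem 3 shows that under the regularity assumed in [2], independent noise is already optimal in order.

Other works improve cancellation by using secrets shared between nodes, through key exchange [4] or correlated noise [5], [6]. We keep the setting of [2], [3], where servers draw their randomness independently. The centroid bounds of [2]–[4] for this setting are linear in the noise variance, whereas ours is quadratic. The impossibility result for exact private consensus [7] and the lower bounds for interactive private estimation [8], [9] concern agreed or published outputs. In particular, [9] identifies the privacy cost $M/N$, in our normalization, up to logarithms.

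The closest result is that of Cadambe et al. [10], extended in [11]. There, nodes multiply noisy shares of two inputs, and the best linear decoder has an error equal to the product of two estimation errors. That work concerns a prescribed one-shot computation, while we allow arbitrary interaction and local processing. Our protocol combines a one-step Newton estimator [12], [9] with the observation, familiar from secure multiplication [13], that public linear maps can be applied to additive shares locally. Our lower bounds start from the independence of the parties given the transcript, as used for privacy in [14].

## II. Private Graph Federated Protocols

There are $P\ge2$ servers on a connected graph. Agent $k$ of server $p$ holds a risk $J_{p,k}:\mathbb R^M\to\mathbb R$, specified up to an additive constant. Write

$$
J_p=\frac1K\sum_{k=1}^KJ_{p,k},\qquad J=\frac1P\sum_{p=1}^PJ_p,\qquad w^o=\operatorname{argmin}J .
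$$

Each server has a private random seed, and there is one public seed. The seeds are independent of each other and of the data. A *protocol* runs for any finite number of rounds, in which servers send messages to their neighbours. The messages of server $p$ and its final model $w_p$ are Borel functions of its agents' data, its seed, the public seed, and what it has received.

The *transcript* $\Pi$ consists of the public seed and all messages. It does not include the final models. The *centroid* is $w_c=\frac1P\sum_pw_p$. The algorithm of [2] is such a protocol, for every choice of sampling, local epochs, step-size and combination matrix.

**Definition 1 (Transcript privacy).** A protocol is $\rho$-private if replacing one agent's data changes the law of $\Pi$ by at most $\alpha\rho$ in Rényi divergence of order $\alpha$, for every $\alpha>1$.

This is zero-concentrated differential privacy, and we use the following facts from [15]. Adding $\mathcal N(0,\sigma^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$ costs $\Delta^2/(2\sigma^2)$. Costs add under adaptive composition. Post-processing is free, so messages can be relayed to all servers. Pure $\epsilon$-differential privacy implies $\epsilon^2/2$-privacy, so our lower bounds also cover purely private transcripts. Letting $\alpha\downarrow1$ bounds the Kullback–Leibler (KL) divergence by $\rho$.

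## III. Performance Analysis

### A. Modeling Conditions

Fix $0<\nu<\delta$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\nu$ and $\delta$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\operatorname{Var}$ is the trace of its covariance.

**Assumption 1 (Risks).** Each $J_{p,k}$ is twice continuously differentiable, has its minimizer in the unit ball, and has Hessians in

$$
\mathcal H_{\rm all}=\{H=H^\top:\ \nu I\preceq H\preceq\delta I\}.
$$

Call this class $\mathcal J$. Its members satisfy $\|\nabla J_{p,k}(w)\|\le\delta(1+\|w\|)$, and hence $\|w^o\|\le\delta/\nu$. The convexity, smoothness and model-drift conditions of [2] therefore hold.

Let $\mathcal J_\kappa\subset\mathcal J$ consist of the risks with $\kappa$-Lipschitz Hessians. For a nonempty closed set $\mathcal H\subseteq\mathcal H_{\rm all}$, let $\mathcal Q(\mathcal H)\subset\mathcal J$ consist of the quadratics with Hessian in $\mathcal H$.

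**Assumption 2 (Budget).** With $N=PK^2\rho$ and $L=\lceil11\log(PK)\rceil$, we have $\rho\le1$ and $N\ge C_\star ML$. Here $C_\star\ge1$ is a sufficiently large constant depending on $\nu,\delta$.

We compare two minimax errors. For a class of risks $\mathcal F$, the centroid error is

$$
\mathcal E(\mathcal F,\rho)=\inf_{\rho\text{-private}}\ \sup_{J_{p,k}\in\mathcal F}\ \mathbb E\|w_c-w^o\|^2 .
$$

In the second problem, each agent holds a matrix $H_{p,k}\in\mathcal H$. The average $\bar H=\frac1{PK}\sum_{p,k}H_{p,k}$ must be estimated from the transcript alone:

$$
\mathcal R(\mathcal H,\rho)=\inf_{\rho\text{-private},\,\widehat H}\ \sup_{H_{p,k}\in\mathcal H}\ \mathbb E\|\widehat H(\Pi)-\bar H\|_F^2 .
$$

### B. Cancelling Noise with Published Curvature

The servers first compute a public model using independent noise.

**Lemma 1 (Public model).** *Under Assumptions 1 and 2, a $\rho$-private protocol publishes a model $\phi$ whose error $e=\phi-w^o$ satisfies $\mathbb E\|e\|^4\le CM^2/N^2$. For quadratic risks, also $\mathbb E\,ee^\top\preceq(C/N)I$.*

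*Proof.* See Appendix A. ∎

Suppose that a matrix $\widehat H\in\mathcal H_{\rm all}$ has been published too. Each server computes, and keeps to itself,

$$
w_p=\phi-\widehat H^{-1}\nabla J_p(\phi). \tag{1}
$$

This step sends nothing and needs no noise. For quadratic risks, $\nabla J(\phi)=\bar He$, so

$$
w_c-w^o=\widehat H^{-1}(\widehat H-\bar H)\,e. \tag{2}
$$

The centroid error is thus a curvature error multiplied by a model error. We show next that every protocol pays such a product.

### C. Recovering Curvature from the Transcript

Split the servers into sets $\mathcal A$ and $\mathcal B$, and let $Z_{\mathcal A},Z_{\mathcal B}$ collect their data and private seeds. The split is *balanced* if both sets have at least $P/3$ servers. A balanced split always exists.

**Lemma 2 (Conditional independence).** *If $Z_{\mathcal A}$ and $Z_{\mathcal B}$ are independent, they remain independent given $\Pi$. The conditional law of $Z_{\mathcal B}$ is determined by $\Pi$, the protocol, and the prior law of $Z_{\mathcal B}$.*

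*Proof.* Let $\Pi_t$ contain the public seed and the first $t$ messages. Suppose that the law of $Z_{\mathcal B}$ given $(\Pi_t,Z_{\mathcal A})$ is a function $\pi_t$ of $\Pi_t$, as it is for $t=0$. A message sent from $\mathcal A$ is a function of $(\Pi_t,Z_{\mathcal A})$, and then $\pi_{t+1}=\pi_t$. A message sent from $\mathcal B$ is a function of $(\Pi_t,Z_{\mathcal B})$, and then $\pi_{t+1}$ is the disintegration of $\pi_t$ along this function. Neither update involves $Z_{\mathcal A}$ or its law. ∎

The next lemma shows that a private transcript leaves an average uncertain in most directions, with constant probability. A bound on the expected variance would not suffice, because we will multiply two conditional uncertainties.

**Lemma 3 (Residual uncertainty).** *Let $V$ be a Euclidean space of dimension $d\ge1$, and let $\|\cdot\|$ be any norm on it. For a standard Gaussian $z\in V$, put*

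$$
m=\mathbb E\|z\|^2,\qquad s^2=\frac1m\min\Big\{1,\frac dN\Big\}.
$$

*Let $\rho\le1$ and $|\mathcal B|\ge P/3$. There is a joint law of vectors $x_{p,k}\in V$, $p\in\mathcal B$, with $\|x_{p,k}\|\le1$, such that $b=\frac1{PK}\sum_{p\in\mathcal B}\sum_kx_{p,k}$ has the following properties.*

*(i) $\mathbb E\langle u,b\rangle^6\le Cs^6$ for every Euclidean unit vector $u$.*

*(ii) Suppose each agent in $\mathcal B$ holds a function of its $x_{p,k}$, and the other servers' data are independent of these vectors. For every $\rho$-private protocol, with probability at least $3/4$, fewer than $d/8$ eigenvalues of $\operatorname{Cov}(b\mid\Pi)$ on $V$ are below $c_0s^2$.*

*The constants $C$ and $c_0>0$ are absolute.*

*Proof.* See Appendix B. ∎

For the Euclidean norm and $d\le N$, we get $s^2=1/N$ regardless of $d$. This allows us to apply the lemma on successively smaller subspaces.

Fix a balanced split, a matrix $H_0\in\mathcal H$, and a nonzero subspace $V\subseteq\mathbb R^M$. Draw $x_{p,k}\in V$ from Lemma 3 with the Euclidean norm, and assign the risks

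$$
J_{p,k}(w)=
\begin{cases}
\frac12w^\top H_{p,k}w,&p\in\mathcal A,\\[2pt]
\frac12w^\top H_0w-\nu x_{p,k}^\top w,&p\in\mathcal B,
\end{cases} \tag{3}
$$

where $H_{p,k}\in\mathcal H$. They belong to $\mathcal Q(\mathcal H)$, and

$$
w^o=Gb,\qquad G=\nu H_{\mathcal A}^{-1},\qquad H_{\mathcal A}=\frac1{PK}\sum_{p\in\mathcal A}\sum_kH_{p,k}+\frac{|\mathcal B|}PH_0 .
$$

Since $G\succeq(\nu/\delta)I$, Lemma 3 shows that any model computed from $\Pi$ has MSE at least $cM/N$. Thus Lemma 1 is optimal among published models.

**Lemma 4 (Curvature leakage).** *Let $\rho\le1$ and $N\ge M$, and run a $\rho$-private protocol on (3). There are a matrix $\widehat G$ and an orthogonal projector $\Gamma$ with range in $V$, both computed from $\Pi$ without knowledge of the $H_{p,k}$, such that for every choice of the $H_{p,k}$,*

$$
\mathbb E\|(\widehat G-G)\Gamma\|_F^2\le\frac N{c_0}\,\mathbb E\|w_c-w^o\|^2,\qquad
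\mathbb P\Big(\operatorname{rank}\Gamma>\tfrac78\dim V\Big)\ge\tfrac34 . \tag{4}
$$

*Proof.* Let $y=\frac1P\sum_{p\in\mathcal B}w_p$. Regress $y$ on $b$ under their conditional law:

$$
\Sigma=\operatorname{Cov}(b\mid\Pi),\qquad\widehat G=\operatorname{Cov}(y,b\mid\Pi)\,\Sigma^\dagger .
$$

Set $\widehat G=0$ if $y$ has infinite conditional variance. Let $\Gamma$ project onto the eigenspaces of $\Sigma$ with eigenvalues at least $c_0/N$. By Lemma 2, these functions of $\Pi$ do not depend on the $H_{p,k}$. Lemma 3 gives the rank bound.

Given $\Pi$, the vector $w_c-y$ is independent of $(y,b)$. Hence

$$
\mathbb E\big[\|w_c-w^o\|^2\mid\Pi\big]\ge\operatorname{Var}(y-Gb\mid\Pi).
$$

When this variance is finite, write $y-Gb=(y-\widehat Gb)+(\widehat G-G)b$. The two terms are conditionally uncorrelated. The variance is therefore at least

$$
\operatorname{tr}\big((\widehat G-G)\Sigma(\widehat G-G)^\top\big)\ge\frac{c_0}N\|(\widehat G-G)\Gamma\|_F^2 .
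$$

Taking expectations proves (4). ∎

In words, only the servers in $\mathcal B$ can account for the part of $b$ that stays hidden. They must multiply it by $G$, and everything they know about $G$ comes from the transcript.

### D. The Product Law

**Theorem 1 (Product law).** *Under Assumption 2, for every nonempty closed $\mathcal H\subseteq\mathcal H_{\rm all}$,*

$$
c\,\mathcal E\big(\mathcal Q(\mathcal H),2\rho\big)\ \le\ \frac{\mathcal R(\mathcal H,\rho)}{PK^2\rho}\ \le\ C\,\mathcal E\big(\mathcal Q(\mathcal H),\rho/L\big).
$$

*The constants do not depend on $\mathcal H$, $M$, $P$, $K$, $\rho$ or the graph.*

*Proof.* See Appendix C. ∎

The set $\mathcal H$ needs no convexity or symmetry. It may describe diagonal, Toeplitz, sparse or low-rank curvature. In each case, designing the best cancellation scheme reduces to privately estimating a mean over $\mathcal H$ and then applying (1).

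## IV. Sharp Rates

For the full family, the logarithmic change of budget is unnecessary.

**Theorem 2 (Quadratic and smooth risks).** *Under Assumption 2, for every $\kappa\ge0$,*

$$
c\,\frac MN\min\Big\{1,\frac{M^2}N\Big\}\le\mathcal E\big(\mathcal Q(\mathcal H_{\rm all}),\rho\big)\le\mathcal E(\mathcal J_\kappa,\rho)\le C(1+\kappa^2)\,\frac MN\min\Big\{1,\frac{M^2}N\Big\}.
$$

*Proof.* See Appendix D. ∎

In fixed dimension, cancellation improves the error from $1/N$ to $1/N^2$. The lower bound uses quadratics, so bounds on higher derivatives cannot improve this order. For $N\le M^2$, cancellation gains at most a constant factor.

The graph matters once its links have finite capacity.

**Corollary 1 (Bandwidth).** *Under Assumption 2, suppose that the messages of a $\rho$-private protocol across some balanced cut jointly take at most $2^{M^2}$ values. Then its worst-case centroid MSE over $\mathcal Q(\mathcal H_{\rm all})$ is at least $cM/N$.*

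*Proof.* See Appendix D. ∎

For example, suppose neighbours on a ring exchange one model per iteration, with $B$ bits per entry. During the first $M/(4B)$ iterations, no perturbation scheme improves on the order $M/N$.

**Theorem 3 (Lipschitz gradients only).** *Under Assumption 2, $\mathcal E(\mathcal J,\rho)\asymp M/N$.*

*Proof.* See Appendix E. ∎

Thus, in the worst case over $\mathcal J$ and at equal $\rho$, graph homomorphic perturbations gain at most a constant factor over the independent noise of Lemma 1. This is consistent with the comparison in [2], which is made at equal noise variance.

A final consensus step is suggested in [2] for retrieving the centroid. If that step makes the centroid computable from a $\rho$-private transcript, the lower bound $cM/N$ applies again. One ideal secure aggregation [16] avoids this loss. Given $\Pi$, the centroid of (1) has sensitivity at most $2\delta(1+\|\phi\|)/(\nu PK)$. Releasing it with Gaussian noise costs another $\rho$ and adds $O(M/(PN))$ to the MSE. For fixed $\kappa$ and $K^2\rho\ge M^2$, the total error on $\mathcal J_\kappa$ is then $O(M/(P^2K^2\rho))$. This is the order of the Gaussian mechanism run by one server trusted by all agents.

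## V. Examples

### A. Regression

Suppose $\mathcal H$ has affine dimension $d$ and Frobenius diameter $\Delta$. The Gaussian mechanism, or a constant estimate, gives $\mathcal R(\mathcal H,\rho)\le\Delta^2\min\{1,d/N\}$. By Theorem 1,

$$
\mathcal E\big(\mathcal Q(\mathcal H),2\rho\big)\le C\,\frac{\Delta^2}N\min\Big\{1,\frac dN\Big\}.
$$

If $\mathcal H$ is a Frobenius ball in its affine hull, Lemma 3 shows that the bound on $\mathcal R$ is sharp in order. The displayed bound is then sharp within a factor $O(L^2)$ when $2\rho L\le1$.

For ridge regression with features of norm at most one, we have $\Delta=O(1)$ and $d\le M^2$. The centroid MSE is $O(M^2/N^2)$, the square of the error of a published model.

### B. Classification

Consider the regularized logistic risk with features of norm at most one, rescaled to satisfy Assumption 1. Its Hessians are Lipschitz, and two agents' Hessians differ by $O(1)$ in Frobenius norm. The variance of the Hessian noise in Appendix D can therefore be reduced by a factor of order $M$. That proof then gives centroid MSE $O(M^2/N^2)$, with a constant depending on the regularization.

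## VI. Conclusion

When servers share no secrets, they can cancel privacy noise on quadratic risks only as accurately as they can publish their curvature. This gives a product law for every Hessian family, and the same tools give exact orders for the standard smoothness classes. We have not determined whether the factor $L$ in Theorem 1 is needed for some families. Our upper bounds use Gaussian noise, and the sharp dependence on dimension under pure differential privacy remains open. We have not optimized the constants.

## Appendix A: Proof of Lemma 1

Put $\lambda=1-\nu/\delta$, $R=\delta/\nu$ and $T=\lceil R\log N\rceil$. Then $\lambda^T\le1/N$. Also $T\le CL$, because $N\le(PK)^2$. We mix a uniform budget with a geometric one (see [17] for geometric allocation):

$$
\rho_i=\frac\rho2\Big(\frac1T+(1-\lambda)\lambda^{T-i}\Big),\qquad\sum_{i=1}^T\rho_i\le\rho .
$$

Start from $\phi_0=0$. At iteration $i$, server $p$ publishes $\nabla J_p(\phi_{i-1})$ plus Gaussian noise of variance

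$$
\frac{2\delta^2(1+\|\phi_{i-1}\|)^2}{K^2\rho_i}
$$

per coordinate. The sensitivity is at most $2\delta(1+\|\phi_{i-1}\|)/K$ and $\phi_{i-1}$ is public, so the iteration costs $\rho_i$.

A step of size $1/\delta$ against the averaged messages gives

$$
\phi_i=\phi_{i-1}-\delta^{-1}\nabla J(\phi_{i-1})+\tau_i(1+\|\phi_{i-1}\|)z_i,
$$

where the $z_i$ are independent standard Gaussians and

$$
\tau_i^2=\frac2{PK^2\rho_i}\le\frac4N\min\Big\{T,\frac{\lambda^{-(T-i)}}{1-\lambda}\Big\}. \tag{5}
$$

Let $e_i=\phi_i-w^o$ and $m_i=(\mathbb E\|e_i\|^4)^{1/4}$. The noiseless step is a $\lambda$-contraction, and $\mathbb E\|z_i\|^4\le3M^2$. Therefore

$$
m_i\le\lambda m_{i-1}+2\tau_i\sqrt M\,(1+R+m_{i-1}).
$$

For $C_\star$ large enough, the first bound in (5) gives $2\tau_i\sqrt M\le(1-\lambda)/2$. Since $m_0\le R$, induction yields $m_i\le1+R$ for all $i$. The second bound in (5) now gives

$$
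m_T\le\lambda^TR+C\sqrt{M/N}\sum_{i=1}^T\lambda^{(T-i)/2}\le C\sqrt{M/N}.
$$

For quadratics, the noiseless step multiplies the error by $I-\bar H/\delta$, whose norm is at most $\lambda$. The noise terms are conditionally isotropic martingale differences. Hence

$$
\mathbb E\,e_Te_T^\top\preceq\Big(\lambda^{2T}R^2+4(1+R)^2\sum_{i=1}^T\lambda^{2(T-i)}\tau_i^2\Big)I\preceq\frac CNI .
$$

Take $\phi=\phi_T$. We fix $C_\star$ large enough that this argument also works with budget $\rho/2$. ∎

## Appendix B: Proof of Lemma 3

We use the following standard results.

- **Shannon–Stam inequality** [18]. Independent random vectors $Y_1,\dots,Y_q$ with finite variances and differential entropies satisfy $h(q^{-1/2}\sum_pY_p)\ge q^{-1}\sum_ph(Y_p)$.
- **Gaussian inequalities** [19]. If $z$ is standard Gaussian and $F$ is Lipschitz, then $\operatorname{Var}F(z)\le\mathbb E\|\nabla F(z)\|_F^2$. If $F$ is real, centered and $1$-Lipschitz, then $\mathbb P(|F(z)|>t)\le2e^{-t^2/2}$.
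- **Entropy duality** [19]. For $f\ge0$, we have $\mathbb E_Qf\ge-\log\mathbb E_{Q_0}e^{-f}-\mathrm{KL}(Q\|Q_0)$.

In addition, for independent $X_j$, the chain rule gives

$$
I(X_1,\dots,X_n;\Pi)\le\sum_jI(X_j;\Pi\mid X_{-j}). \tag{6}
$$

In this appendix, $|\cdot|$ is the Euclidean norm of $V$.

**Step 1: The prior.** Let $q$ be the number of servers in $\mathcal B$, and set

$$
t=\min\{d/\rho,\ qK^2\},\quad k_0=\min\{K,\lceil t\rceil\},\quad\ell=\lceil t/k_0\rceil,\quad n=qk_0,\quad v=\ell/n .
$$

Then $t\ge1$, $\ell\le n$ and $t\le\ell k_0\le2t$. Each server in $\mathcal B$ has $k_0$ active agents. Its other agents receive $x_{p,k}=0$, as in the padding argument of [20]. Index the active agents by $i=1,\dots,n$.

Draw independently $z_1,\dots,z_n\sim\mathcal N(0,I)$ and $u_2,\dots,u_\ell\sim\mathcal N(0,I/n)$. Define

$$
u_1=\frac1n\sum_iz_i,\qquad\xi_i=z_i+u_2+\dots+u_\ell,\qquad\bar\xi=\frac1n\sum_i\xi_i=\sum_{j=1}^\ell u_j .
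$$

Thus $\bar\xi\sim\mathcal N(0,vI)$.

Fix $\theta$ by $\frac1{16}\log(1+\theta)=17$, and put $\beta=1/(16\theta)$ and $r^2=2m/\beta$. Let $\operatorname{proj}$ be the Euclidean projection onto $\{\|x\|\le r\}$. Active agent $i$ receives $x_i=\operatorname{proj}(\xi_i)/r$. With $\tilde\xi=\frac1n\sum_i\operatorname{proj}(\xi_i)$, we have

$$
b=\frac n{PKr}\,\tilde\xi,\qquad\frac\beta{18}s^2\le\Big(\frac n{PKr}\Big)^2v\le\beta s^2 . \tag{7}
$$

We can write $\xi_i=z_i+\sqrt{(\ell-1)/n}\,z_0$ with one more standard Gaussian $z_0$. As a function of $(z_0,\dots,z_n)$, the vector $\tilde\xi$ is odd and $\sqrt v$-Lipschitz. Gaussian concentration and (7) prove (i).

The map $x\mapsto x-\operatorname{proj}(x)$ is odd and $1$-Lipschitz, and it vanishes for $\|x\|\le r$. Each $\xi_i$ has covariance at most $2I$, so Markov's inequality gives $\mathbb P(\|\xi_i\|\ge r)\le\beta$. The Jacobian of this map at $\xi_i$ therefore has expected squared Frobenius norm at most $\beta d$. The Gaussian variance bound yields

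$$
\mathbb E|\bar\xi-\tilde\xi|^2\le\Big(\frac{\ell-1}n+\frac1n\Big)\beta d=\beta vd . \tag{8}
$$

**Step 2: The information bound.** We claim that

$$
I(\bar\xi;\Pi)\le2d. \tag{9}
$$

The data outside $\mathcal B$ are independent of $\bar\xi$, so conditioning on them can only increase this information. We may therefore treat them as fixed.

First condition on $u_2,\dots,u_\ell$. The active agents then have independent data. Privacy and convexity of KL give $I(z_i;\Pi\mid z_{-i})\le\rho$.

Let $Y_p$ be $k_0^{-1/2}$ times the sum of the $z_i$ at server $p$. By (6), $I(Y_p;\Pi)\le k_0\rho$. In particular, its conditional entropy is finite. Lemma 2, applied to each server, shows that the $Y_p$ are independent given $\Pi$.

Each $Y_p$ is standard Gaussian, and so is $q^{-1/2}\sum_pY_p=\sqrt n\,u_1$. Apply the Shannon–Stam inequality given $\Pi$, and subtract both sides from the entropy of a standard Gaussian. This gives

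$$
I(u_1;\Pi\mid u_2,\dots,u_\ell)\le\frac1q\sum_pI(Y_p;\Pi\mid u_2,\dots,u_\ell)\le k_0\rho .
$$

Now $\xi_i=\bar\xi+(z_i-u_1)$, and the family $(z_i-u_1)_i$ is independent of $(u_1,\dots,u_\ell)$. The joint law of $(u_1,\dots,u_\ell,\Pi)$ is thus invariant under permutations of the $u_j$. By (6),

$$
I(\bar\xi;\Pi)\le\ell k_0\rho\le2t\rho\le2d .
$$

**Step 3: From information to covariance.** This step uses only (8), (9) and $\bar\xi\sim\mathcal N(0,vI)$. Let $Q$ be the law of $\bar\xi$ given $\Pi$. By Markov's inequality, with probability at least $3/4$,

$$
\mathrm{KL}\big(Q\,\|\,\mathcal N(0,vI)\big)\le16d
\quad\text{and}\quad
\mathbb E\big[|\bar\xi-\tilde\xi|^2\mid\Pi\big]\le8\beta vd .
$$

Fix such a transcript, an orthogonal projector $\Lambda$ of rank at least $d/8$, and a point $y\in V$. For $f(x)=\theta|\Lambda(x-y)|^2/(2v)$, a Gaussian integral gives

$$
\mathbb E_{\mathcal N(0,vI)}\,e^{-f}\le(1+\theta)^{-d/16}=e^{-17d}.
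$$

Entropy duality gives $\mathbb E_Qf\ge d$. Choosing $y$ as the mean of $Q$, we get $\operatorname{Var}(\Lambda\bar\xi\mid\Pi)\ge32\beta vd$. The triangle inequality in $L^2$ then gives

$$
\operatorname{Var}(\Lambda\tilde\xi\mid\Pi)\ge8\beta vd .
$$

If $\operatorname{Cov}(\tilde\xi\mid\Pi)$ had at least $d/8$ eigenvalues below $8\beta v$, their spectral projector would violate this bound. Rescaling by (7) proves (ii). ∎

## Appendix C: Proof of Theorem 1

**First inequality.** Run the protocol of Lemma 1. With independent seeds, run any $\rho$-private protocol that estimates $\bar H$. Project its estimate onto the convex set $\mathcal H_{\rm all}$, which does not increase the Frobenius error, and apply (1). The total budget is $2\rho$. By (2), independence and Lemma 1,

$$
\mathbb E\|w_c-w^o\|^2\le\nu^{-2}\,\mathbb E\|(\widehat H-\bar H)e\|^2\le\frac CN\,\mathbb E\|\widehat H-\bar H\|_F^2 .
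$$

**Second inequality.** Take a $\rho/L$-private protocol with worst-case centroid MSE $\mathsf e<\infty$ on $\mathcal Q(\mathcal H)$. We construct a $\rho$-private protocol that estimates $\bar H$.

Fix a balanced split and $H_0\in\mathcal H$, and let $V_1=\mathbb R^M$. For $t=1,\dots,L$:

1. Run the given protocol, with fresh seeds, on the risks (3) with $V=V_t$. The servers in $\mathcal A$ use their true matrices. Those in $\mathcal B$ use artificial vectors $x_{p,k}$ drawn from additional public randomness.
2. Compute $\widehat G_t$ and $\Gamma_t$ from this run's transcript as in Lemma 4. The additional randomness is not conditioned on in this computation.
3. Let $V_{t+1}$ be the orthogonal complement of the range of $\Gamma_t$ in $V_t$.

If $V_t=\{0\}$, skip the run and set $\widehat G_t=\Gamma_t=0$.

Given the past, Lemma 4 applies with $N/L\ge M$ in place of $N$. It gives

$$
\sum_{t=1}^L\mathbb E\|(\widehat G_t-G)\Gamma_t\|_F^2\le\frac{N\mathsf e}{c_0},\qquad
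\mathbb E\dim V_{t+1}\le\Big(\frac34\cdot\frac18+\frac14\Big)\mathbb E\dim V_t .
$$

Since $11/32<1/e$, the event $V_{L+1}\ne\{0\}$ has probability at most $Me^{-L}$. Outside this event, the $\Gamma_t$ have orthogonal ranges and sum to $I$. The matrix $\widetilde G=\sum_t\widehat G_t\Gamma_t$ then satisfies

$$
\|\widetilde G-G\|_F^2=\sum_t\|(\widehat G_t-G)\Gamma_t\|_F^2 .
$$

The possible values of $H_{\mathcal A}$ form a compact set. Choose $\widehat H_{\mathcal A}$ in this set to minimize $\|\nu\widehat H_{\mathcal A}^{-1}-\widetilde G\|_F$. With $\Delta$ the Frobenius diameter of $\mathcal H$,

$$
\|\widehat H_{\mathcal A}-H_{\mathcal A}\|_F\le\min\Big\{\Delta,\ \frac{2\delta^2}\nu\|\widetilde G-G\|_F\Big\}.
$$

Repeat the construction with $\mathcal A$ and $\mathcal B$ exchanged. Each agent's true matrix enters at most $L$ runs. Each run is $\rho/L$-private given the past and the artificial data, so the whole construction is $\rho$-private.

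Since $\bar H=H_{\mathcal A}+H_{\mathcal B}-H_0$, the estimate $\widehat H_{\mathcal A}+\widehat H_{\mathcal B}-H_0$ shows that

$$
\mathcal R(\mathcal H,\rho)\le CN\mathsf e+4\Delta^2Me^{-L}. \tag{10}
$$

It remains to absorb the last term. There are two inputs that differ at one agent and whose averages are $\Delta/(PK)$ apart. As $\rho\le1$, Pinsker's inequality bounds the total variation between their transcript laws by $1/\sqrt2$. The two-point bound gives

$$
\mathcal R(\mathcal H,\rho)\ge\frac{1-1/\sqrt2}4\cdot\frac{\Delta^2}{(PK)^2}\ge\frac{\Delta^2}{14(PK)^2}.
$$

On the other hand, $M\le(PK)^2$ and $PK\ge2$ imply

$$
4\Delta^2Me^{-L}\le\frac{4\Delta^2}{(PK)^9}\le\frac{\Delta^2}{32(PK)^2}\le\frac12\mathcal R(\mathcal H,\rho).
$$

Thus (10) yields $\mathcal R(\mathcal H,\rho)\le CN\mathsf e$. Taking the infimum over protocols finishes the proof. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

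Let $\mathbb S$ be the space of symmetric $M\times M$ matrices with the Frobenius inner product. Its dimension is $d=M(M+1)/2$. A standard Gaussian $Z\in\mathbb S$ satisfies $\mathbb E\|Z\|^2\le CM$ [21].

**Upper bound.** If $N\le M^2$, take $w_p=\phi$ from Lemma 1.

Otherwise, compute $\phi$ with budget $\rho/2$. Each server then publishes $\nabla^2J_p(\phi)$ with Gaussian noise of variance $\delta^2M/(K^2\rho)$ per coordinate of $\mathbb S$. The Frobenius sensitivity is at most $\delta\sqrt M/K$, so this costs $\rho/2$.

The averaged message is $\nabla^2J(\phi)+\delta\sqrt{M/N}\,Z$, with $Z$ independent of $\phi$. Clip its eigenvalues to $[\nu,\delta]$ to obtain $\widehat H$. By Weyl's inequality, clipping moves each eigenvalue by at most the norm of the noise. Hence

$$
\|\widehat H-\nabla^2J(\phi)\|\le2\delta\sqrt{M/N}\,\|Z\|.
$$

Apply (1). Since $\|\nabla J(\phi)-\nabla^2J(\phi)e\|\le\kappa\|e\|^2/2$,

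$$
\|w_c-w^o\|\le\nu^{-1}\Big(2\delta\sqrt{M/N}\,\|Z\|\,\|e\|+\frac\kappa2\|e\|^2\Big).
$$

Lemma 1 bounds the MSE by $C(M^3+\kappa^2M^2)/N^2$. The middle inequality of the theorem follows from inclusion of the classes.

**Lower bound.** Put $\gamma=(\delta+\nu)/2$ and $\omega=(\delta-\nu)/2$. Use (3) with

$$
V=\mathbb R^M,\qquad H_0=\gamma I,\qquad H_{p,k}=\gamma I+\omega X_{p,k}.
$$

Draw the $X_{p,k}$, $p\in\mathcal A$, from Lemma 3 on $\mathbb S$ with the spectral norm, independently of the data in $\mathcal B$. Then $H_{\mathcal A}=\gamma I+\omega S$, where $S=\frac1{PK}\sum_{p\in\mathcal A}\sum_kX_{p,k}$. The scale $s^2$ associated with $S$ satisfies

$$
ds^2\ge cM\min\{1,M^2/N\}. \tag{11}
$$

Let $S'$ be a conditionally independent copy of $S$ given $\Pi$, with corresponding matrices $H'_{\mathcal A}$ and $G'$. Average (4) over the $X_{p,k}$. Since $\widehat G$ and $\Gamma$ are functions of $\Pi$, the triangle inequality gives

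$$
\mathbb E\|w_c-w^o\|^2\ge\frac{c_0}{4N}\,\mathbb E\|(G-G')\Gamma\|_F^2 .
$$

Let $\Gamma'$ project onto the range of $(H'_{\mathcal A})^{-1}\Gamma$. The nonzero singular values of the latter matrix are at least $1/\delta$. From

$$
G-G'=\nu\omega H_{\mathcal A}^{-1}(S'-S)(H'_{\mathcal A})^{-1}
$$

we therefore obtain

$$
\|(G-G')\Gamma\|_F\ge\frac{\nu\omega}{\delta^2}\|\Gamma'(S-S')\Gamma'\|_F .
$$

With probability at least $1/2$, both $\operatorname{rank}\Gamma>7M/8$ and the conclusion of Lemma 3(ii) for $S$ hold. Fix such a transcript and fix $S'$. The map $\Lambda:X\mapsto\Gamma'X\Gamma'$ is then an orthogonal projector on $\mathbb S$ of rank at least $d/4$. Thus

$$
\mathbb E\big[\|\Gamma'(S-S')\Gamma'\|_F^2\mid\Pi,S'\big]\ge\operatorname{tr}\big(\Lambda\operatorname{Cov}(S\mid\Pi)\big)\ge c_0s^2\Big(\frac d4-\frac d8\Big).
$$

Combining these bounds gives

$$
\mathbb E\|w_c-w^o\|^2\ge c\,ds^2/N, \tag{12}
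$$

and (11) completes the proof of the theorem. ∎

**Corollary 1.** Take $\mathcal A,\mathcal B$ to be the two sides of the cut. Let $\Pi^\times$ consist of the public seed and the messages that cross it. Treating each side as one party, Lemma 2 holds for $\Pi^\times$. Bound (9) passes to $\Pi^\times$ by data processing. Lemma 4 therefore holds for $\Pi^\times$ as well.

Change the prior on $\mathcal A$ by giving all its agents the same matrix $X=\operatorname{proj}(Z)/r$. Here $Z\in\mathbb S$ is standard Gaussian, and $\operatorname{proj}$ and $r$ are as in Appendix B. The bandwidth condition gives

$$
I(Z;\Pi^\times)\le M^2\log2\le2d .
$$

Bound (8) holds with $n=\ell=v=1$, so Step 3 of Appendix B applies. Since $S=(|\mathcal A|/P)X$ and $r^2\le CM$, it gives the conclusion of Lemma 3(ii) for $S$ with $s^2\ge c/M$. The proof of (12), with $\Pi^\times$ in place of $\Pi$, now gives MSE at least $cM/N$. ∎

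## Appendix E: Proof of Theorem 3

Lemma 1 gives the upper bound.

For the lower bound, fix a smooth compactly supported function $\chi$ with $0\le\chi(t)\le t^2$ everywhere and $\chi(t)=t^2$ on $[-1,1]$. For a scale $r>0$ chosen below, let

$$
f(t)=t+\varepsilon r\chi(t/r).
$$

Put $\gamma=(\nu+\delta)/2$. Choose $\varepsilon>0$, depending only on $\nu,\delta$, so that $0<f'\le2$ and $\gamma/f'\in[\nu,\delta]$. Let $\Phi$ be an antiderivative of $f^{-1}$.

Take a balanced split. On its two sides, independently draw vectors $x_{p,k}\in\mathbb R^M$ from Lemma 3 with the Euclidean norm. Denote the two normalized sums by $a$ and $b$. Using $j$ to index coordinates, assign the risks

$$
J_{p,k}(w)=\gamma\Big(\sum_{j=1}^M\Phi(w_j)-\tfrac12x_{p,k}^\top w\Big).
$$

Their Hessians lie in $\mathcal H_{\rm all}$. Their minimizers are obtained by applying $f$ to each coordinate of $x_{p,k}/2$, so they lie in the unit ball. The risks thus belong to $\mathcal J$.

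With $z=(a+b)/2$, the global minimizer satisfies

$$
w_j^o=f(z_j)=z_j+\frac\varepsilon rz_j^2+R_j,\qquad|R_j|\le\frac\varepsilon{r^2}|z_j|^3 .
$$

By Lemma 3(i),

$$
(\mathbb E\|R\|^2)^{1/2}\le\frac{C\varepsilon\sqrt M}{r^2N^{3/2}}. \tag{13}
$$

We may assume that the protocol has finite MSE. Condition on $\Pi$. The $j$th coordinate of $w_c-w^o+R$ is a function of $Z_{\mathcal A}$, plus a function of $Z_{\mathcal B}$, minus

$$
\frac\varepsilon{2r}\big(a_j-\mathbb E[a_j\mid\Pi]\big)\big(b_j-\mathbb E[b_j\mid\Pi]\big).
$$

By Lemma 2, the two functions are independent. Their sum is square-integrable, so each of them is, and both are orthogonal to the displayed product. Hence

$$
\mathbb E\big[\|w_c-w^o+R\|^2\mid\Pi\big]\ge\frac{\varepsilon^2}{4r^2}\sum_j\operatorname{Var}(a_j\mid\Pi)\operatorname{Var}(b_j\mid\Pi). \tag{14}
$$

With probability at least $1/2$, Lemma 3(ii) holds for both sides. The two conditional covariances then dominate $(c_0/N)\Gamma_a$ and $(c_0/N)\Gamma_b$, for projectors of rank greater than $7M/8$. Since $xy\ge x+y-1$ on $[0,1]^2$,

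$$
\sum_j(\Gamma_a)_{jj}(\Gamma_b)_{jj}\ge\operatorname{tr}\Gamma_a+\operatorname{tr}\Gamma_b-M\ge\frac{3M}4 .
$$

Combining this with (13) and (14), we find absolute constants $c_1,C_1>0$ such that

$$
(\mathbb E\|w_c-w^o\|^2)^{1/2}\ge\frac{\varepsilon\sqrt M}{rN}\Big(c_1-\frac{C_1}{r\sqrt N}\Big).
$$

The choice $r=2C_1/(c_1\sqrt N)$ gives MSE at least $cM/N$. ∎
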